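\documentclass[10pt,twocolumn,twoside]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{times}

\newtheorem{Definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{Remark}{Remark}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ol}{\overline}
\newcommand{\len}{\operatorname{len}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\K}{\mathcal{K}}

\title{\LARGE \bf Finite Travel of Swarms under\\ Analytic or Generic Fading Attractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When attractions fade with distance, the potential of a swarm need not be radially unbounded. Chen proved that the exact gradient flow stays bounded all the same, by an argument that rests on the cancellation of reciprocal forces. We show that dissipation of the potential is enough, provided that the interaction laws are piecewise analytic, or are $C^1$ with strong repulsion and a generic coefficient on each edge. For such laws, on any graph and in any dimension, every path that descends the potential at a uniformly acute angle has finite length. If the forces are monotone at long range, the length is at most linear in the initial size and the dissipated energy. Under stated conditions, the result covers time-varying nonsymmetric gains and intermittent, inertial and discrete-time agents. Each of these systems converges to a single equilibrium, exponentially fast in the generic case. The proof uses a one-sided \L ojasiewicz inequality that remains valid at infinity. Some hypothesis on the laws is necessary: with a $C^\infty$ law, an arbitrarily small fluctuation of one gain can disperse a swarm of four agents.
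\end{abstract}

\section{Introduction}
A common way to organize a group of mobile agents is to let them descend a sum of pair potentials. The sum is then a Lyapunov function, and convergence to the set of equilibria follows as soon as the trajectories are known to be bounded. This paper deals with the case in which the potential provides no such bound and, in addition, the agents do not follow its gradient exactly. The nominal system is the following.
\vspace{3pt}

\noindent{\bf Model}.
Agents $x_1,\ldots,x_N\in\R^n$ are placed at the vertices of an undirected graph $G=(V,E)$. Writing $V_i$ for the set of neighbors of agent $i$ and $d_{ij}:=\|x_j-x_i\|$, we let
\begin{equation}\label{MODEL}
\dot x_i=f_i(p):=\sum_{j\in V_i}g_{ij}(d_{ij})(x_j-x_i),
\end{equation}
where $p=(x_1,\ldots,x_N)$ and $g_{ij}=g_{ji}$. The vector field $f=(f_1,\ldots,f_N)$ is the negative gradient of
\begin{equation}\label{POTENTIAL}
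\Psi(p):=\sum_{(i,j)\in E}\int_1^{d_{ij}}s\,g_{ij}(s)\,ds .
\end{equation}

If $G$ is connected and the attractions do not fade, as in~\cite{GP,KBF}, then $\Psi$ grows without bound with the size of the formation. This can fail under fading attractions, for example under the Lennard-Jones type laws
\begin{equation}\label{LJ}
g_{ij}(d)=-\frac{a_{ij,1}}{d^{n_1}}+\frac{a_{ij,2}}{d^{n_2}},\qquad n_1>n_2>2,
\end{equation}
with positive coefficients. Chen~\cite{Chen} showed that for connected graphs and $C^1$ laws with strong repulsion and fading attraction, every trajectory of~\eqref{MODEL} is nevertheless bounded and approaches the set of equilibria. He asked what happens under finite repulsions, and when the network is directed or time-varying. For the complete graph, Balagu\'e, Carrillo and Yao~\cite{BCY} bound the size of the swarm independently of $N$, but they need an attractive force that decays more slowly than $1/d$.

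The proof in~\cite{Chen} tracks the centroids of clusters of agents, and uses the fact that the forces within a cluster do not move its centroid. This fact is lost when an agent has a fluctuating gain, a misaligned compass or a saturated actuator. A cluster can then propel itself, and at long range there is almost no force to hold it back. What survives such imperfections is the decrease of $\Psi$. We ask whether this decrease alone keeps the swarm together.

The usual tool for inexact descent is the gradient inequality of \L ojasiewicz~\cite{Loj} and Kurdyka~\cite{Kur}. It gives convergence for paths that satisfy an angle condition~\cite{AMA}, for damped second order systems~\cite{HJ} and for many algorithms~\cite{ABS}. These results either assume boundedness or leave divergence as an alternative. Bounded trajectories are also a hypothesis in the global theory of~\cite{Josz} and in the recent convergence theorem for second order swarms in~\cite{BDT}. The error bounds of Luo and Tseng~\cite{LT} avoid this hypothesis for certain other classes of functions, such as quadratic ones.

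We prove the following for laws that do not repel at long range.
\begin{enumerate}
\item If the laws are piecewise analytic, with strong or finite repulsion, then every descent path of $\Psi$ has finite length. Descent paths are defined in Section~II; no boundedness is assumed.
\item The same holds for $C^1$ laws with strong repulsion, for almost every choice of one coefficient per edge. For such coefficients $\Psi$ is a Morse--Bott function, on every graph and in every dimension.
\item In both cases, if the forces are monotone at long range, the length is bounded by a linear function of the initial size and the dissipated energy.
\item Both boundedness and convergence to a point can fail for exceptional $C^\infty$ laws: the former under an arbitrarily small fluctuation of one gain, the latter for system~\eqref{MODEL} itself.
\end{enumerate}
For the exact flow with analytic laws and strong repulsion, convergence to a point already follows from~\cite{Chen} and~\cite{Loj}. The content of the first three statements is that they hold for all descent paths. They answer Chen's question on finite repulsions for piecewise analytic laws. They also cover the directed, time-varying networks that arise when each agent weights its own measurements by a time-varying gain, though not arbitrary directed or switching graphs.

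The proof starts from the idea of a diluting sequence in~\cite{Chen}. A very large configuration that is almost an equilibrium splits into clusters, and the forces between the clusters are bounded by the gradient. Since these forces are attractive, the energy between the clusters lies {\it below} its limit at infinity. This sign yields one half of the \L ojasiewicz inequality, and that half is all a descent path needs. Estimating length through the smallest gradient on each level set is an idea from~\cite{Kur,BDLM}.

Concerning genericity, the potential is known to be generically an equivariant Morse function for triangulated Laman graphs in the plane~\cite{ChenMorse}, and the case of other rigid graphs is raised in~\cite[Remark~1]{CBB}. We establish the weaker Morse--Bott property for all graphs. Applying Sard's theorem to a semialgebraic set of small dimension follows~\cite{DIL}; the remaining step uses that squared distances are quadratic.

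The paper proceeds as follows. Section~II contains the definitions and the main results. Section~III describes almost equilibria of arbitrary size. Section~IV proves the positive results, and Section~V concludes. The Appendices treat the concrete systems and the counterexamples.

\section{Backgrounds and Main Theorem}

\subsection{Backgrounds and notations}
The proofs use only that $x_j-x_i$ is an affine function of $p$, so we work in that generality. Let $E$ be a nonempty finite set, whose elements we call edges. For $e\in E$ and $p\in\R^m$, let
$$
z_e(p):=A_ep-b_e,\qquad d_e(p):=\|z_e(p)\|,
$$
where $A_e$ is a nonzero matrix and $b_e$ is a vector. For system~\eqref{MODEL}, $m=nN$ and $z_{ij}=x_j-x_i$. We set $d_+(p):=\max_ed_e(p)$ and $A_+:=\max_e\|A_e\|$. To a continuous function $g_e$ on $(0,\infty)$ we associate the force and the pair potential
$$
\ol g_e(d):=d\,g_e(d),\qquad \psi_e(d):=\int_1^d\ol g_e(s)\,ds .
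$$

\begin{Definition}[Admissible laws]\label{def:adm}
The laws $g_e$, for $e\in E$, are {\bf admissible} if the following hold:
\begin{enumerate}
\item There is an $\alpha_+>0$ such that $\ol g_e(d)\ge0$ for all $d\ge\alpha_+$ and all $e$.
\item Each edge is either {\bf strong}, meaning that $\ol g_e(d)\to-\infty$ and $\psi_e(d)\to\infty$ as $d\to0$, or {\bf finite}, meaning that $\ol g_e$ extends continuously to $d=0$.
\end{enumerate}
\end{Definition}

The {\it attraction/repulsion functions} of~\cite{Chen} are the admissible laws for which every edge is strong and $\ol g_e$ is eventually positive and tends to zero.

For $S\subseteq E$, let $P_S$ be the set of $p\in\R^m$ with $d_e(p)>0$ for all strong $e\in S$, and let
$$
\Psi_S(p):=\sum_{e\in S}\psi_e(d_e(p)),\qquad W_S:=\bigcap_{e\in S}\ker A_e ,
$$
with $W_\varnothing=\R^m$. The function $\Psi_S$ is locally Lipschitz on $P_S$, bounded below, and invariant under translation by $W_S$. Let $\partial\Psi_S$ be its generalized gradient~\cite{Clarke}, and let
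$$
\mu_S(p):=\min\{\|\xi\|\mid\xi\in\partial\Psi_S(p)\}.
$$
We drop the subscript when $S=E$. A point $p\in P$ is an {\bf equilibrium} if $\mu(p)=0$. If all edges are strong, then $\partial\Psi(p)=\{-f(p)\}$ and $\mu(p)=\|f(p)\|$, where $f:=-\nabla\Psi$.

We use three standard facts from~\cite{Clarke}. The function $\mu$ is lower semicontinuous. Adding a $C^1$ function shifts the generalized gradient by the gradient of that function. Finally, every $\xi\in\partial\Psi(p)$ has the form
\begin{equation}\label{eq:subgrad}
\xi=\sum_{e\in E}A_e^\top\xi_e,\qquad \|\xi_e\|\le|\ol g_e(d_e)|,
\end{equation}
with $\xi_e=\ol g_e(d_e)\,z_e/d_e$ whenever $d_e>0$.

\begin{Definition}[Property (L)]\label{def:L}
The laws have {\bf property (L)} if for every $S\subseteq E$ and $q\in P_S$ there are $K>0$ and $\delta\in(0,1]$ such that
\begin{equation}\label{eq:L}
|\Psi_S(p)-\Psi_S(q)|\le K\mu_S(p)^{1+\delta}
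\end{equation}
for all $p$ near $q$. They have {\bf property (L$_1$)} if one can always take $\delta=1$.
\end{Definition}

This is the usual \L ojasiewicz inequality. It is a local condition, with no uniformity in $q$.

\begin{Definition}[Descent paths]\label{def:descent}
Let $\kappa\in(0,1]$. A locally absolutely continuous path $p:[0,\infty)\to\R^m$ is a {\bf $\kappa$-descent path} if there are a function $H(t)$, bounded below, and a measurable function $\sigma(t)\ge0$ such that:
\begin{enumerate}
\item $\dot p=0$ almost everywhere on $\{\sigma=0\}$, and for $t\le t'$,
\begin{equation}\label{eq:D1}
H(t)-H(t')\ge\kappa\int_t^{t'}\sigma\,\|\dot p\|\,ds .
\end{equation}
\item For each $t$ there is a point $q(t)\in P$ such that, at time $t$,
\begin{equation}\label{eq:D2}
\mu(q)\le\sigma,\quad \kappa\|q-p\|\le\sigma,\quad \kappa|H-\Psi(q)|\le\sigma^2 .
\end{equation}
\end{enumerate}
The path is {\bf persistent} if also $H(t)-H(t')\ge\kappa\int_t^{t'}\sigma^2ds$ for $t\le t'$. We call $\Delta:=H(0)-\inf H$ the {\bf dissipated energy}.
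\end{Definition}

The basic case is $q=p$, $H=\Psi(p)$ and $\sigma=\|f(p)\|$. Then~\eqref{eq:D1} says that the cosine of the angle between $\dot p$ and $f(p)$ is at least $\kappa$. The extra freedom accommodates kinetic energy and discrete steps. For an interval $I$, we write $\len(I):=\int_I\|\dot p\|\,dt$.

\subsection{The main results}

\begin{theorem}\label{thm:MAIN}
Let the laws be admissible and have property~(L).
\begin{enumerate}
\item Every descent path has finite length, and hence converges. If the path is persistent, its limit is an equilibrium. If it is persistent and (L$_1$) holds, it converges exponentially fast.
\item Suppose that each $\ol g_e$ is monotone on some half-line $[D,\infty)$. Then for each $\kappa$ there is a constant $C$, depending only on $\kappa$ and on the data $(A_e,b_e,g_e)_{e\in E}$, such that every $\kappa$-descent path satisfies
\begin{equation}\label{eq:linear}
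\int_0^\infty\|\dot p\|\,dt\le C\,\bigl(1+d_+(p(0))+\Delta\bigr).
\end{equation}
\end{enumerate}
\end{theorem}

We call a law {\it piecewise analytic} if every compact subinterval of the domain of $\ol g_e$ is a finite union of closed intervals, on each of which $\ol g_e$ agrees with a function analytic in a neighborhood of that interval. The domain includes $0$ if the edge is finite.

\begin{theorem}\label{thm:L}
Property (L) holds in the following two cases.
\begin{enumerate}
\item Admissible piecewise analytic laws have property (L).
\item Let $g^0_e$ and $\rho_e>0$, for $e\in E$, be $C^1$ functions on $(0,\infty)$. There is a Lebesgue null set $Z\subset\R^E$ with the following property. If $a\notin Z$ and the laws
$$
g_e=g^0_e+a_e\rho_e
$$
are admissible with all edges strong, then every $\Psi_S$ is a Morse--Bott function, and (L$_1$) holds.
\end{enumerate}
\end{theorem}

Here Morse--Bott means that near each critical point the critical set is a manifold whose tangent space is the kernel of the Hessian. Part~2 reaches the whole class of~\cite{Chen}: if $g_e^0$ is a $C^1$ attraction/repulsion function and $\rho_e=o(|g_e^0|)$ at $0$ and at $\infty$, then every $g_e^0+a_e\rho_e$ is again such a function. For the laws~\eqref{LJ}, both parts of Theorem~\ref{thm:MAIN} apply for all coefficients, and (L$_1$) holds for almost all $(a_{ij,2})$.

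The next result lists systems whose trajectories are descent paths. Its proof is in Appendix~A.

\begin{pro}\label{pro:systems}
Let the laws be admissible, and let $\beta\in(0,1]$.
\begin{enumerate}
\item {\bf Inexact directions.} Let $p(t)\in P$ be locally absolutely continuous, and let $\xi(t)\in\partial\Psi(p(t))$ be measurable. Suppose that, almost everywhere, $\dot p=0$ if $\xi=0$, and
$$
-\langle\xi,\dot p\rangle\ge\kappa\|\xi\|\|\dot p\| .
$$
Then $p$ is a $\kappa$-descent path. If also $\|\dot p\|\ge\beta\|\xi\|$, it is a persistent $\beta\kappa$-descent path.
\item {\bf Discrete time.} Let $p_k\in P$ and $s_k:=\|p_{k+1}-p_k\|$ satisfy
\begin{gather*}
\Psi(p_k)-\Psi(p_{k+1})\ge\beta s_k^2,\\
s_k\ge\beta\min\{\mu(p_k),\mu(p_{k+1})\}.
\end{gather*}
Then the linear interpolation of the sequence is a persistent $\beta^3$-descent path.
\end{enumerate}
In both cases $\Delta\le\Psi(p(0))-\inf\Psi$. Suppose next that all edges are strong, and that each $\ol g_e$ is $C^1$, with $\ol g_e$ and $\ol g_e'$ bounded on $[1,\infty)$. Then every trajectory of the following systems is a persistent descent path.
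\begin{enumerate}
\setcounter{enumi}{2}
\item {\bf Intermittent motion.} $\dot p=M(t)f(p)$, where $M$ is measurable and, for some $T>0$ and all $t$ and $v$,
\begin{gather*}
\langle M(t)v,v\rangle\ge\beta\|M(t)v\|^2,\\
\int_t^{t+T}\|M(s)v\|^2ds\ge\beta\|v\|^2 .
\end{gather*}
\item {\bf Inertia.} $\ddot p+\Gamma(t)\dot p=f(p)$, where $\Gamma$ is measurable and bounded, and $\langle\Gamma(t)v,v\rangle\ge\beta\|v\|^2$ for all $t$ and $v$.
\end{enumerate}
\end{pro}

Part~1 includes $\dot p\in-M(t)\partial\Psi(p)$ for any bounded measurable $M$ whose symmetric part is uniformly positive definite. In particular it includes the Filippov solutions of~\eqref{MODEL} under finite repulsions. It also includes the saturated law $\dot x_i=f_i/\max\{1,\|f_i\|\}$, with $\kappa=1/N$. In part~3, the diagonal blocks of $M$ may be orthogonal projections. This describes agents that are switched off part of the time, or that can move only along their current headings.

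\begin{Remark}
The growth in $d_+(p(0))$ in~\eqref{eq:linear} has the right order. For a connected graph with attraction/repulsion functions, every equilibrium has $d_+\le(N-1)\alpha_+$ by~\cite{Chen}. A path that ends at an equilibrium therefore has length at least $(d_+(p(0))-(N-1)\alpha_+)/\sqrt2$.
\end{Remark}

\begin{Remark}
If each $A_e$ is a row vector, $\Psi$ is the objective of a robust regression problem. The Tukey, Welsch and Geman--McClure losses correspond to $\ol g_e(d)=d\max\{1-d^2,0\}^2$, $de^{-d^2}$ and $d/(1+d^2)^2$. These objectives are bounded, so they are not coercive. Still, by the results above, every sequence as in part~2 of Proposition~\ref{pro:systems} converges to a critical point, with no assumption that it is bounded. The conditions in part~2 contain the sufficient decrease and relative error conditions of~\cite{ABS}.
\end{Remark}

Property (L) cannot be dropped, even for $C^\infty$ laws. The following result is proved in Appendix~B.

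\begin{theorem}\label{thm:counter}
Consider system~\eqref{MODEL} in the plane.
\begin{enumerate}
\item For every $\epsilon>0$ there are a connected graph on four vertices, a $C^\infty$ attraction/repulsion function $g$ common to all edges, with $\ol g(d)=e^{-d}$ for $d\ge3$, and a smooth gain $k(t)$ with $|k(t)-1|\le\epsilon$, such that the following holds. When the equation of agent $3$ is replaced by $\dot x_3=k(t)f_3(p)$, the system has a trajectory with $d_+(p(t))\to\infty$.
\item There are a connected graph on five vertices and $C^\infty$ attraction/repulsion functions for which system~\eqref{MODEL} has a trajectory that does not converge, even modulo rigid motions.
\end{enumerate}
\end{theorem}

\section{Diluting Sequences and Almost Equilibria}
In this section the laws are admissible. We describe the configurations at which $\mu$ is small, uniformly in their size.

\subsection{Long edges and short edges}
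The first lemma plays the part that dilute partitions play in~\cite{Chen}. It produces one direction that stretches all nonzero edges of a sequence, whatever their relative scales.

\begin{lem}\label{lem:dir}
Let $S\subseteq E$ and let $\{y_k\}$ be a sequence in $\R^m$. There are a subsequence and a vector $v$ such that each $e\in S$ satisfies one of the following along the subsequence:
\begin{enumerate}
\item $A_ey_k=0$ for all $k$, and $A_ev=0$.
\item $\langle A_ev,A_ey_k\rangle\ge\|A_ey_k\|>0$ for all $k$.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $|S|$. Pass to a subsequence along which each $A_ey_k$ is always zero or never zero. If all are zero, or $S$ is empty, take $v=0$. Otherwise replace $y_k$ by its projection onto $W_S^\perp$, which is nonzero, and assume that $y_k/\|y_k\|\to u$.

Since $u$ is a unit vector in $W_S^\perp$, the set $S':=\{e\in S\mid A_eu=0\}$ is a proper subset of $S$. The induction hypothesis for $S'$ gives a subsequence and a vector $v'$. Put $v:=v'+cu$. For $e\in S'$ we have $A_ev=A_ev'$. For $e\in S\setminus S'$, the unit vectors $A_ey_k/\|A_ey_k\|$ converge to $A_eu/\|A_eu\|$, so the second alternative holds when $c$ and $k$ are large.
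\end{proof}

\begin{lem}\label{lem:long}
There are $D_0\ge\max\{1,\alpha_+\}$ and $K_1>0$ such that for all $p\in P$ and $e\in E$,
\begin{equation}\label{eq:long}
d_e(p)\ge D_0\quad\Longrightarrow\quad 0\le\ol g_e(d_e(p))\le K_1\mu(p).
\end{equation}
\end{lem}

\begin{proof}
If not, there are an edge $e_0$ and points $p_k\in P$ with $d_{e_0}(p_k)\to\infty$ and $\ol g_{e_0}(d_{e_0}(p_k))>k\mu(p_k)$. After passing to a subsequence, $E=S\sqcup F$, where $d_e(p_k)$ is bounded for $e\in S$ and tends to infinity for $e\in F$.

Let $y_k$ be the projection of $p_k$ onto $W_S$. The map $(A_e)_{e\in S}$ is injective on $W_S^\perp$, so $p_k-y_k$ is bounded. Apply Lemma~\ref{lem:dir} to $E$ and $\{y_k\}$. For $e\in S$ we get $A_ev=0$. For $e\in F$, the difference $z_e(p_k)-A_ey_k$ is bounded while $d_e(p_k)\to\infty$, and so $\langle A_ev,z_e(p_k)\rangle\ge d_e(p_k)/2$ for large $k$.

By~\eqref{eq:subgrad}, for large $k$ every $\xi\in\partial\Psi(p_k)$ satisfies
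$$
\langle\xi,v\rangle\ge\frac12\sum_{e\in F}\ol g_e(d_e(p_k))\ge\frac12\,\ol g_{e_0}(d_{e_0}(p_k)),
$$
because all terms of the sum are nonnegative. Thus $\ol g_{e_0}(d_{e_0}(p_k))\le2\|v\|\mu(p_k)$, a contradiction.
\end{proof}

It follows that removing long edges cannot increase $\mu$ by more than a constant factor. If $d_e(p)\ge D_0$ for all $e\notin S$, then $\Psi-\Psi_S$ is $C^1$ near $p$, and~\eqref{eq:long} gives
\begin{equation}\label{eq:remove}
\mu_S(p)\le(1+K_1A_+|E|)\,\mu(p).
\end{equation}

The next lemma extends a bound obtained in~\cite{Chen} for system~\eqref{MODEL}.

\begin{lem}\label{lem:short}
There is a $d_*>0$ such that $\mu(p)\le1$ implies $d_e(p)\ge d_*$ for every strong edge $e$.
\end{lem}

\begin{proof}
If not, there are $p_k\in P$ and $\xi_k\in\partial\Psi(p_k)$, with $\|\xi_k\|\le1$, and a nonempty set $S$ of strong edges whose lengths tend to zero. We may assume that the lengths of the other strong edges stay away from zero. The forces on the edges outside $S$ are then bounded, by~\eqref{eq:long} when $d_e\ge D_0$ and by continuity otherwise.

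The range of $(A_e)_{e\in S}$ is closed, so there is a $p^*$ with $z_e(p^*)=0$ for all $e\in S$. Apply Lemma~\ref{lem:dir} to $S$ and $y_k:=p_k-p^*$, noting that $A_ey_k=z_e(p_k)\ne0$. For large $k$ the forces on $S$ are negative, and~\eqref{eq:subgrad} gives
$$
\langle\xi_k,v\rangle\le\sum_{e\in S}\ol g_e(d_e(p_k))+O(1)\longrightarrow-\infty .
$$
This contradicts $\|\xi_k\|\le1$.
\end{proof}

\subsection{The \L ojasiewicz inequality at infinity}
The inequality~\eqref{eq:L} has no two-sided analog at infinity. For two agents with the law~\eqref{LJ}, at a large distance $d$, the potential differs from its limit by an amount of order $d^{2-n_2}$, while $\mu$ is only of order $d^{1-n_2}$. One side of the inequality, however, holds globally.

\begin{pro}\label{pro:onesided}
Assume (L). For every $c\in\R$ there are $\epsilon,K>0$ and $\delta\in(0,1]$ such that
\begin{equation}\label{eq:onesided}
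\Psi(p)-c\le K\mu(p)^{1+\delta}
\end{equation}
for all $p\in P$ with $\Psi(p)\le c+\epsilon$. Under (L$_1$), one can take $\delta=1$.
\end{pro}

\begin{proof}
Let $\delta_k:=1/k$, or $\delta_k:=1$ under (L$_1$). If the statement fails, there are $p_k\in P$ with
\begin{equation}\label{eq:contra}
k\,\mu(p_k)^{1+\delta_k}<\Psi(p_k)-c\le1/k .
\end{equation}
In particular $\mu(p_k)\le1$ and $\Psi(p_k)\to c$. Pass to a subsequence and split $E=S\sqcup F$ as in the proof of Lemma~\ref{lem:long}. The projections of $p_k$ onto $W_S^\perp$ are bounded, and we may assume that they converge to a point $q$. By Lemma~\ref{lem:short}, $q\in P_S$.

For $e\in F$, the function $\psi_e$ is nondecreasing on $[\alpha_+,\infty)$, so $\psi_e(d_e(p_k))$ tends to $\psi_e(\infty)$ from below. These limits are finite, because
$$
c=\lim_{k\to\infty}\Psi(p_k)=\Psi_S(q)+\sum_{e\in F}\psi_e(\infty).
$$
Hence, for large $k$,
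$$
\Psi(p_k)-c\le\Psi_S(p_k)-\Psi_S(q)\le K'\mu(p_k)^{1+\delta}.
$$
The last step uses~\eqref{eq:L} at $q$, the invariance of $\Psi_S$ under $W_S$, and~\eqref{eq:remove}. Once $\delta_k\le\delta$ and $k\ge K'$, this contradicts~\eqref{eq:contra}.
\end{proof}

The linear bound~\eqref{eq:linear} also requires control below the critical levels. For this we classify the almost equilibria.

\begin{pro}\label{pro:types}
Assume (L), and fix $D\ge D_0$. There are $K_2>0$, $\delta\in(0,1]$ and a finite set $\T$ of pairs $(F,c)$, with $F\subseteq E$ and $c\in\R$, having the following property. For each $q\in P$ with $\mu(q)\le1$, there is a pair $(F,c)\in\T$ such that $F=\{e\mid d_e(q)>D\}$ and
\begin{equation}\label{eq:type}
\Bigl|\Psi(q)-c-\sum_{e\in F}\psi_e(d_e(q))\Bigr|\le K_2\,\mu(q)^{1+\delta}.
\end{equation}
\end{pro}

We call such a pair a {\bf type} of $q$.

\begin{proof}
Fix $F$ and let $S:=E\setminus F$. Let $Q_S$ be the set of $p\in W_S^\perp$ with $d_e(p)\le D$ for all $e\in S$, and $d_e(p)\ge d_*$ for all strong $e\in S$. This is a compact subset of $P_S$. Cover it by finitely many neighborhoods, of points $q_i$, on which~\eqref{eq:L} holds. Let $\T$ consist of the pairs $(F,\Psi_S(q_i))$ for all $F$ and $i$, and let $\delta$ be the least of the exponents that occur.

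If $\mu(q)\le1$ and $F=\{e\mid d_e(q)>D\}$, then the projection of $q$ onto $W_S^\perp$ lies in $Q_S$ by Lemma~\ref{lem:short}. Now~\eqref{eq:type} follows from~\eqref{eq:L} and~\eqref{eq:remove}.
\end{proof}

\section{Analysis and Proofs of Theorems~\ref{thm:MAIN} and~\ref{thm:L}}
Subsections~\ref{ssec:finite} and~\ref{ssec:linear} prove the two parts of Theorem~\ref{thm:MAIN}. Subsection~\ref{ssec:generic} proves Theorem~\ref{thm:L}.

\subsection{Finite length of descent paths}\label{ssec:finite}
A descent path is short if there are few energy levels at which $\sigma$ is small. The following lemma makes this precise.

\begin{lem}\label{lem:cake}
Let $p$ be a $\kappa$-descent path, $I$ an interval and $w$ a measurable function. Suppose that for each $\lambda>0$, the set $\{H(t)\mid t\in I,\ \sigma(t)\le\lambda\}$ is covered by finitely many intervals of total length at most $w(\lambda)$. Then
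$$
\len(I)\le\frac1\kappa\int_0^\infty\frac{w(\lambda)}{\lambda^2}\,d\lambda .
$$
\end{lem}

\begin{proof}
Since $H$ is nonincreasing, the preimage of an interval $J$ is an interval, and~\eqref{eq:D1} gives $\kappa\int_{H^{-1}(J)}\sigma\|\dot p\|\,dt\le|J|$. Therefore
$$
\kappa\int_{I\cap\{\sigma\le\lambda\}}\sigma\,\|\dot p\|\,dt\le w(\lambda).
$$
Divide by $\lambda^2$, integrate over $\lambda$, and exchange the integrals. The result follows because $\int_\sigma^\infty\lambda^{-2}d\lambda=1/\sigma$ for $\sigma>0$, and $\dot p=0$ almost everywhere on $\{\sigma=0\}$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:MAIN}]
Let $c:=\inf H$ and $h(t):=H(t)-c$. Take $\epsilon$, $K$ and $\delta$ from Proposition~\ref{pro:onesided}. Choose $t_0$ with $h(t_0)\le\epsilon/2$, and $\lambda_0\in(0,1]$ with $\lambda_0^2\le\kappa\epsilon/2$.

Let $t\ge t_0$. If $\sigma(t)\le\lambda_0$, then $\Psi(q(t))\le c+\epsilon$ by~\eqref{eq:D2}, and~\eqref{eq:onesided} gives $h(t)\le(K+1/\kappa)\sigma(t)^{1+\delta}$. If $\sigma(t)>\lambda_0$, then $h(t)\le\epsilon\lambda_0^{-2}\sigma(t)^{1+\delta}$. So there is a $K'$ such that
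\begin{equation}\label{eq:h}
0\le h(t)\le K'\sigma(t)^{1+\delta},\qquad\forall\,t\ge t_0 .
\end{equation}
Lemma~\ref{lem:cake}, with $w(\lambda)=\min\{h(t),K'\lambda^{1+\delta}\}$, now gives
\begin{equation}\label{eq:tail}
\len([t,\infty))\le K''h(t)^{\delta/(1+\delta)},\qquad\forall\,t\ge t_0 .
\end{equation}
Thus the path has finite length and a limit $p_\infty$.

Suppose that the path is persistent. Then $\sigma^2$ is integrable, so $\sigma(t_k)\to0$ along some sequence $t_k\to\infty$. By~\eqref{eq:D2}, $q(t_k)\to p_\infty$ and $\mu(q(t_k))\to0$. Lemma~\ref{lem:short} shows that $p_\infty\in P$, and lower semicontinuity gives $\mu(p_\infty)=0$.

If moreover $\delta=1$, persistence and~\eqref{eq:h} give $h(t)-h(t+1)\ge(\kappa/K')\,h(t+1)$ for $t\ge t_0$. So $h$ decays exponentially, and by~\eqref{eq:tail} so does $\|p(t)-p_\infty\|$.
\end{proof}

\subsection{The linear bound}\label{ssec:linear}
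A descent path can enlarge a swarm, since the contraction of one long edge can pay for the stretching of another. We show that each type in Proposition~\ref{pro:types} can be used in this way only once, and then only to multiply the size by a constant.

\begin{proof}[Proof of the second part of Theorem~\ref{thm:MAIN}]
Choose $D\ge D_0$ so that on $[D,\infty)$ each $\ol g_e$ is either nonincreasing, or nondecreasing with $\ol g_e(D)>0$. Choose $\lambda_0\in(0,1]$ with $K_1\lambda_0<\ol g_e(D)$ for all edges of the second kind. By~\eqref{eq:long}, if $\mu(q)\le\lambda_0$ and $d_e(q)>D$, then $\ol g_e$ is nonincreasing on $[D,\infty)$.

Take $\T$, $K_2$ and $\delta$ from Proposition~\ref{pro:types}, and put $K_3:=K_2+1/\kappa$. For $R\ge D$, $\lambda>0$ and $\tau=(F,c)\in\T$, define
\begin{align*}
c_\tau(R)&:=c+\sum_{e\in F}\psi_e(R),\\
U_R(\lambda)&:=\sum_{e\in E}\int_D^R\ol g_e(s)\,{\bf 1}\{\ol g_e(s)\le K_1\lambda\}\,ds .
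\end{align*}
Each $c_\tau$ is nondecreasing. Integrating first in $\lambda$, we find
\begin{equation}\label{eq:U}
\int_0^\infty\frac{U_R(\lambda)}{\lambda^2}\,d\lambda\le K_1|E|\,R ,
\end{equation}
whatever the rate at which the attractions fade.

Given a $\kappa$-descent path, let
$$
r(t):=D+\Delta+d_+(p(0))+A_+\bigl(1/\kappa+\len([0,t])\bigr).
$$
This function is continuous and nondecreasing. By~\eqref{eq:D2}, $d_+(q(t))\le r(t)$ whenever $\sigma(t)\le1$.

\vspace{3pt}
\noindent{\it 1). Two estimates.}
Suppose that $\sigma(t)\le\lambda\le\lambda_0$, and let $\tau=(F,c)$ be a type of $q(t)$. By~\eqref{eq:D2} and~\eqref{eq:type}, $H(t)$ differs from $c+\sum_{e\in F}\psi_e(d_e)$ by at most $K_3\lambda^{1+\delta}$, where $d_e=d_e(q(t))$. Hence
\begin{equation}\label{eq:upper}
H(t)\le c_\tau(R)+K_3\lambda^{1+\delta},\qquad\forall\,R\ge r(t).
\end{equation}
Next let $R\ge D$ and $e\in F$. If $d_e\ge R$, then $\psi_e(d_e)\ge\psi_e(R)$. If $d_e<R$, then $\ol g_e(s)\le\ol g_e(d_e)\le K_1\lambda$ on $[d_e,R]$. So $\psi_e(R)-\psi_e(d_e)$ is at most the term of $U_R(\lambda)$ that belongs to $e$. Hence
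\begin{equation}\label{eq:lower}
H(t)\ge c_\tau(R)-U_R(\lambda)-K_3\lambda^{1+\delta},\quad\forall\,R\ge D .
\end{equation}
Note that~\eqref{eq:lower} holds even if the swarm is much larger than $R$ at time $t$.

\vspace{3pt}
\noindent{\it 2). Exhaustion of the types.}
Let
$$
\gamma:=2+\frac{A_+}{\kappa}\Bigl(|\T|K_1|E|+\frac{|\T|K_3}{\delta}+\frac1{\lambda_0}\Bigr)
$$
and $R_k:=\gamma^kr(0)$. Let $t_k$ be the first time, if there is one, at which $r(t)=R_k$, and set
$$
\T_k:=\{\tau\in\T\mid H(t_k)\le c_\tau(R_k)\}.
$$
Suppose that $t_{k+1}$ exists. The monotonicity of $H$ and $c_\tau$ gives $\T_k\subseteq\T_{k+1}$. We claim that the inclusion is strict.

Assume that $\T_k=\T_{k+1}$. Let $t\in[t_k,t_{k+1}]$ satisfy $\sigma(t)\le\lambda\le\lambda_0$, and let $\tau$ be a type of $q(t)$. If $\tau\in\T_k$, then $H(t)\le H(t_k)$ and~\eqref{eq:lower} give
$$
0\le c_\tau(R_k)-H(t)\le U_{R_k}(\lambda)+K_3\lambda^{1+\delta}.
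$$
If $\tau\notin\T_{k+1}$, then $H(t)\ge H(t_{k+1})$ and~\eqref{eq:upper} give
$$
0\le H(t)-c_\tau(R_{k+1})\le K_3\lambda^{1+\delta}.
$$
So Lemma~\ref{lem:cake} applies on $[t_k,t_{k+1}]$, with
$$
w(\lambda)=|\T|\bigl(U_{R_k}(\lambda)+K_3\lambda^{1+\delta}\bigr)
$$
for $\lambda\le\lambda_0$, and $w(\lambda)=\Delta$ for $\lambda>\lambda_0$. Using~\eqref{eq:U} and $R_k\ge\max\{1,\Delta\}$, we obtain
$$
(\gamma-1)R_k=A_+\len([t_k,t_{k+1}])\le(\gamma-2)R_k .
$$
This contradiction proves the claim.

A strictly increasing chain of subsets of $\T$ has at most $|\T|+1$ members. So $t_{|\T|+1}$ does not exist, and $r(t)<\gamma^{|\T|+1}r(0)$ for all $t$. This is~\eqref{eq:linear}.
\end{proof}

\subsection{Analytic laws and generic laws}\label{ssec:generic}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:L}]
We use the following result from~\cite[Sec.~4]{BDLS}. Let $\Phi$ be lower semicontinuous and globally subanalytic, and let $B$ be bounded. Then there are $\epsilon,K>0$ and $\theta\in[0,1)$ such that $|\Phi(p)|^\theta\le K\|\xi\|$ whenever $p\in B$, $0<|\Phi(p)|\le\epsilon$ and $\xi$ is a Clarke subgradient of $\Phi$ at $p$.

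Let $B\subset P_S$ be a closed ball around $q$. Put $\Phi:=\Psi_S-\Psi_S(q)$ on $B$, and $\Phi:=\infty$ elsewhere. This function is globally subanalytic, because each $d_e$ is semialgebraic and each $\psi_e$ is piecewise analytic on the compact interval $d_e(B)$. Since $|\Phi|\le1$ near $q$, we may take $\theta\ge1/2$. This gives~\eqref{eq:L} with $1+\delta=1/\theta$.
\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:L}]
There are finitely many subsets $S$, and $\Psi_S$ depends only on $(a_e)_{e\in S}$. It is therefore enough to treat $S=E$. Here $P=\{p\mid d_e(p)>0,\ \forall e\}$. Let $\ell(p):=(d_e(p)^2/2)_{e\in E}$, let $J(p)$ be the Jacobian of $\ell$, and for $\omega\in\R^E$ let
$$
\Omega(\omega):=\sum_{e\in E}\omega_eA_e^\top A_e .
$$
We regard $g_e$, $g_e^0$ and $\rho_e$ as functions of $\ell_e$. With $\omega_e=g_e(\ell_e(p))$, the gradient and the Hessian of $\Psi$ at $p$ are
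$$
J^\top\omega\qquad\mbox{and}\qquad\Omega(\omega)+J^\top BJ ,
$$
where $B$ is the diagonal matrix with entries $dg_e/d\ell_e$.

\vspace{3pt}
\noindent{\it 1). The null set.}
The set
$$
\Lambda:=\{(p,\omega)\in P\times\R^E\mid J(p)^\top\omega=0\}
$$
is semialgebraic and does not depend on the laws. Let $\pi(p,\omega):=(\ell(p),\omega)$. By semialgebraic stratification~\cite[Ch.~9]{BCR}, $\Lambda$ is a finite union of smooth manifolds $\Lambda_i$ on each of which the matrix $\Omega(\omega)$ and the map $\pi|_{\Lambda_i}$ have constant rank.

At $(p,\omega)\in\Lambda_i$, write $\Omega=\Omega(\omega)$ and $J=J(p)$. The tangent space $T\Lambda_i$ is contained in
$$
X:=\{(v,\zeta)\mid\Omega v+J^\top\zeta=0\}.
$$
Let $Y:=D\pi(X)=\{(Jv,\zeta)\mid(v,\zeta)\in X\}$. For two elements of $X$,
$$
\langle Jv,\zeta'\rangle=-\langle v,\Omega v'\rangle=\langle Jv',\zeta\rangle .
$$
So $Y$ is isotropic for the standard symplectic form on $\R^E\times\R^E$, and $\dim Y\le|E|$. By the constant rank theorem, $\Lambda_i$ is covered by countably many open sets, each of which $\pi$ maps submersively onto a manifold of dimension at most $|E|$.

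Define a $C^1$ map $\chi$ with values in $\R^E$ by
$$
\chi_e(\ell,\omega):=\bigl(\omega_e-g_e^0(\ell_e)\bigr)/\rho_e(\ell_e).
$$
Sard's theorem holds for $C^1$ maps into $\R^E$ from manifolds of dimension at most $|E|$. Hence the critical values of the maps $\chi\circ\pi|_{\Lambda_i}$ form a null set $Z$.

\vspace{3pt}
\noindent{\it 2). The kernel of the Hessian.}
Let $a\notin Z$, let $p$ be a critical point of $\Psi$, and put $\omega_e:=g_e(\ell_e(p))$. Then $(p,\omega)$ lies in some $\Lambda_i$, and $\chi(\pi(p,\omega))=a$. So $D\chi$ maps the subspace $D\pi(T\Lambda_i)$ of $Y$ onto $\R^E$. Since $\dim Y\le|E|$, it follows that
\begin{equation}\label{eq:Y}
D\pi(T\Lambda_i)=Y,\qquad Y\cap\ker D\chi=\{0\}.
\end{equation}
Direct differentiation gives $\ker D\chi=\{(y,By)\mid y\in\R^E\}$.

If $v$ is in the kernel of the Hessian, then $(v,BJv)\in X$. So $(Jv,BJv)\in Y\cap\ker D\chi$, which forces $Jv=0$ and then $\Omega v=0$. The converse is clear. Thus the kernel of the Hessian is $\K\cap\ker J$, where $\K:=\ker\Omega$.

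\vspace{3pt}
\noindent{\it 3). The critical manifold.}
Since $\ell$ is quadratic,
$$
\ell(p+v)-\ell(p)=Jv+Q(v),\qquad Q_e(v):=\tfrac12\|A_ev\|^2 .
$$
We claim that $Q(v)\in J\K$ for every $v\in\K$. Let $\zeta$ be orthogonal to $J\K$. Then $J^\top\zeta$ lies in $\K^\perp$, which is the range of $\Omega$, so $(v',\zeta)\in X$ for some $v'$. By~\eqref{eq:Y}, there is a smooth curve $(p(s),\omega(s))$ in $\Lambda_i$ through $(p,\omega)$ with $\omega'(0)=\zeta$.

The rank of $\Omega(\omega(s))$ is constant, so $v$ extends to a smooth curve $v(s)\in\ker\Omega(\omega(s))$. Differentiate $\Omega(\omega(s))v(s)=0$ at $s=0$ and take the inner product with $v$. This gives $0=\langle v,\Omega(\zeta)v\rangle=2\langle\zeta,Q(v)\rangle$, which proves the claim.

Consequently $v\mapsto Jv+Q(v)$ maps $\K$ into $J\K$, and as such it is a submersion at $0$. Its zero set near $0$ is a smooth manifold $\Sigma$, with tangent space $\K\cap\ker J$ at $0$. For $v\in\Sigma$ we have $\ell(p+v)=\ell(p)$, and hence $\Psi(p+v)=\Psi(p)$ and
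$$
\nabla\Psi(p+v)=J(p+v)^\top\omega=J^\top\omega+\Omega v=0 .
$$

\vspace{3pt}
\noindent{\it 4). The inequality.}
The last step is standard; see also~\cite{RB}. For $p'$ near $p$, let $y$ be the nearest point of $p+\Sigma$. Then $p'-y$ is normal to this manifold at $y$, and the Hessian at $p$ is injective on the normal space at $p$. Since $\Psi$ is $C^2$, there are $c_1,c_2>0$ such that for $p'$ close to $p$,
\begin{gather*}
\|\nabla\Psi(p')\|\ge c_1\|p'-y\|,\\
|\Psi(p')-\Psi(p)|\le c_2\|p'-y\|^2 .
\end{gather*}
The first inequality shows that $p+\Sigma$ is the whole critical set near $p$, so $\Psi$ is Morse--Bott. Together they give~\eqref{eq:L} with $\delta=1$. At noncritical points~\eqref{eq:L} is immediate.
\end{proof}

\section{Conclusions}
For piecewise analytic laws, and for generic $C^1$ laws with strong repulsion, a swarm with fading attractions does not depend on exact reciprocity to stay together. Every descent path has finite length, and when the forces are monotone at long range the length is at most linear in the initial size and the dissipated energy. For exceptional $C^\infty$ laws, a cluster can travel infinitely far on a finite supply of energy. So the theorem of~\cite{Chen} is not robust in its full class of laws, and its conclusion cannot be improved there to convergence to a point.

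Several questions remain. The constant in~\eqref{eq:linear} comes from compactness, and we do not know how it grows with $N$. The genericity result uses one coefficient per edge, so identical agents are covered only through piecewise analytic laws. Networks that have no common potential, such as general directed or switching graphs, are outside the scope of the method.

\begin{thebibliography}{99}

\bibitem{GP} V.~Gazi and K.~M. Passino, ``Stability analysis of swarms,'' {\it IEEE Trans. Automat. Control}, vol.~48, pp.~692--697, 2003.

\bibitem{KBF} L.~Krick, M.~E. Broucke, and B.~A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' {\it Int. J. Control}, vol.~82, pp.~423--439, 2009.

\bibitem{Chen} X.~Chen, ``Swarm aggregation under fading attractions,'' arXiv:1412.6952, 2014.

\bibitem{BCY} D.~Balagu\'e, J.~A. Carrillo, and Y.~Yao, ``Confinement for repulsive-attractive kernels,'' arXiv:1210.0602, 2012.

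\bibitem{Loj} S.~\L ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' in {\it Seminari di Geometria 1982--1983}, Univ. di Bologna, 1984, pp.~115--117.

\bibitem{Kur} K.~Kurdyka, ``On gradients of functions definable in o-minimal structures,'' {\it Ann. Inst. Fourier}, vol.~48, pp.~769--783, 1998.

\bibitem{AMA} P.-A. Absil, R.~Mahony, and B.~Andrews, ``Convergence of the iterates of descent methods for analytic cost functions,'' {\it SIAM J. Optim.}, vol.~16, pp.~531--547, 2005.

\bibitem{HJ} A.~Haraux and M.~A. Jendoubi, ``Convergence of solutions of second-order gradient-like systems with analytic nonlinearities,'' {\it J. Differential Equations}, vol.~144, pp.~313--320, 1998.

\bibitem{ABS} H.~Attouch, J.~Bolte, and B.~F. Svaiter, ``Convergence of descent methods for semi-algebraic and tame problems,'' {\it Math. Program.}, vol.~137, pp.~91--129, 2013.

\bibitem{Josz} C.~Josz, ``Global convergence of the gradient method for functions definable in o-minimal structures,'' {\it Math. Program.}, vol.~202, pp.~355--383, 2023.

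\bibitem{BDT} H.~Ban, S.~M. Djouadi, and K.~Tomsovic, ``Distributed attraction-repulsion potential for multi-agent formation control,'' arXiv:2605.01161, 2026.

\bibitem{LT} Z.-Q. Luo and P.~Tseng, ``Error bounds and convergence analysis of feasible descent methods: a general approach,'' {\it Ann. Oper. Res.}, vol.~46, pp.~157--178, 1993.

\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley, and L.~Mazet, ``Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity,'' {\it Trans. Amer. Math. Soc.}, vol.~362, pp.~3319--3363, 2010.

\bibitem{ChenMorse} X.~Chen, ``A remark on formation control with triangulated Laman graphs: genericity of equivariant Morse functions,'' arXiv:1503.06506, 2015.

\bibitem{CBB} X.~Chen, M.-A. Belabbas, and T.~Ba\c sar, ``Global stabilization of triangulated formations,'' arXiv:1412.6958.

\bibitem{DIL} D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis, ``Generic minimizing behavior in semialgebraic optimization,'' {\it SIAM J. Optim.}, vol.~26, pp.~513--534, 2016.

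\bibitem{Clarke} F.~H. Clarke, {\it Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{BDLS} J.~Bolte, A.~Daniilidis, A.~Lewis, and M.~Shiota, ``Clarke subgradients of stratifiable functions,'' {\it SIAM J. Optim.}, vol.~18, pp.~556--572, 2007.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, {\it Real Algebraic Geometry}. Springer, 1998.

\bibitem{RB} Q.~Rebjock and N.~Boumal, ``Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions,'' arXiv:2303.00096, 2023.

\bibitem{PdM} J.~Palis and W.~de~Melo, {\it Geometric Theory of Dynamical Systems}. Springer, 1982.

\end{thebibliography}

\section*{Appendix A}

\begin{proof}[Proof of Proposition~\ref{pro:systems}]
{\it 1). Inexact directions.}
Almost everywhere on the set of times at which $z_e(p(t))=0$, both $A_e\dot p$ and the derivative of $\psi_e(d_e(p(t)))$ vanish. So~\eqref{eq:subgrad} gives $\frac{d}{dt}\Psi(p)=\langle\xi,\dot p\rangle$ almost everywhere. Take $H:=\Psi(p)$, $\sigma:=\|\xi\|$ and $q:=p$.

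\vspace{3pt}
\noindent{\it 2). Discrete time.}
On $[k,k+1)$, let $\sigma:=s_k/\beta$, and let $q$ be one of $p_k$ and $p_{k+1}$ with $\mu(q)\le\sigma$. The interval $[\Psi(p_{k+1}),\Psi(p_k)]$ contains a subinterval of length $\beta s_k^2$ that has $\Psi(q)$ as an endpoint. Let $H$ decrease linearly through this subinterval. Then $H$ is nonincreasing on $[0,\infty)$, and on $(k,k+1)$,
$$
-\dot H=\beta^2\sigma\|\dot p\|=\beta^3\sigma^2 .
$$
Moreover $\|q-p\|\le\sigma$ and $|H-\Psi(q)|\le\sigma^2$.

\vspace{3pt}
In the remaining two cases, $\Psi$ or $\Psi+\|\dot p\|^2/2$ is nonincreasing. The trajectory thus stays in a sublevel set of $\Psi$. On this set the $d_e$ are bounded away from zero, $f$ is bounded, and the Hessian of $\Psi$ is bounded by some $L$. So the trajectory exists for all time, and $\varphi(t):=f(p(t))$ satisfies $\|\dot\varphi\|\le L\|\dot p\|$. We take $q:=p$.

\vspace{3pt}
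\noindent{\it 3). Intermittent motion.}
The first condition on $M$ gives $\|M\|\le1/\beta$ and
$$
X(t):=\Psi(p(t))-\Psi(p(t+T))\ge\beta\int_t^{t+T}\|\dot p\|^2ds .
$$
For $s\in[t,t+T]$, Gronwall's inequality gives $\|\varphi(s)\|\le e^{LT/\beta}\|\varphi(t)\|$. Hence $X(t)\le c_1\|\varphi(t)\|^2$ for a constant $c_1$. We also have
$$
\|M(s)\varphi(t)\|\le\|\dot p(s)\|+\frac L\beta\len([t,t+T]).
$$
Square this, integrate over $s$, and use the second condition on $M$. This gives $\|\varphi(t)\|^2\le c_2X(t)$.

Now take $\sigma:=\|\varphi\|$ and $H(t):=T^{-1}\int_t^{t+T}\Psi(p(s))\,ds$. Then $-\dot H=X/T\ge\sigma^2/(c_2T)$, while $|H-\Psi(p)|\le X\le c_1\sigma^2$ and $\|\dot p\|\le\sigma/\beta$. So the path is a persistent $\kappa$-descent path for small $\kappa$.

\vspace{3pt}
\noindent{\it 4). Inertia.}
As in~\cite{HJ}, we perturb the mechanical energy. For $\eta\in(0,1]$, let
$$
H:=\Psi(p)+\tfrac12\|\dot p\|^2-\eta\langle\varphi,\dot p\rangle,\quad\sigma^2:=\|\varphi\|^2+\|\dot p\|^2 .
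$$
With $c_3:=L+\frac12\sup_t\|\Gamma(t)\|^2$, we have
$$
\dot H\le-\beta\|\dot p\|^2-\tfrac\eta2\|\varphi\|^2+\eta c_3\|\dot p\|^2\le-\tfrac\eta2\sigma^2
$$
for small $\eta$. Also $\|\dot p\|\le\sigma$ and $|H-\Psi(p)|\le\sigma^2$. Finally, $H$ is bounded below because $\varphi$ is bounded.
\end{proof}

\section*{Appendix B}
We prove Theorem~\ref{thm:counter}. Smooth functions with nonconvergent gradient trajectories are classical~\cite{PdM,AMA}, but here the potential has to be a sum of pair potentials. We therefore prescribe a motion whose bounded edge lengths are strictly monotone, and read off the laws from the forces that this motion requires.

Call a smooth function on $[u_0,\infty)$ {\it moderate} if it and each of its derivatives grow at most polynomially. Call it {\it negligible} if they all decay faster than every power of $u$. The product of a moderate and a negligible function is negligible. The reciprocal of a moderate function is moderate if the absolute value of the function is bounded below by a multiple of a power of $u$.

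\begin{lem}\label{lem:flat}
Let $r$ be moderate, with a finite limit $r_\infty$ and $r'(u)\le-cu^{-j}$ for some $c,j>0$. Let $\omega$ be negligible. Define $g(r(u)):=\omega(u)$, and $g:=0$ on $(-\infty,r_\infty]$. Then $g$ is $C^\infty$ on $(-\infty,r(u_0)]$.
\end{lem}

\begin{proof}
The $i$-th derivative of $g$ at $r(u)$ is $(\frac1{r'}\frac d{du})^i\omega$. This function is negligible, so it tends to zero as $u\to\infty$.
\end{proof}

\begin{proof}[Proof of the first part of Theorem~\ref{thm:counter}]
Let the edges be $(1,2)$, $(1,3)$, $(2,3)$ and $(3,4)$. We look for a trajectory of the form
\begin{gather*}
x_1=(-a,b),\qquad x_2=(a,b),\\
x_3=(0,b+y),\qquad x_4=(0,b+y+z),
\end{gather*}
with $a,y>0$ and $z\ge3$. Put $r:=\sqrt{a^2+y^2}$, $\omega:=g(r)$, $\nu:=g(2a)$ and $\theta:=k/(2k+1)$. The vertical velocities of agents $3$ and $4$ are $k(e^{-z}-2\omega y)$ and $-e^{-z}$. The equations of motion are then equivalent to $\dot b=\omega y$ together with
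\begin{align}
\omega y&=\theta e^{-z}-(1-2\theta)\dot y,\label{eq:omega}\\
2\nu&=-\omega-\dot a/a,\label{eq:nu}\\
\dot z&=-2\theta\dot y-(1+\theta)e^{-z}.\label{eq:z}
\end{align}

Let $u(t)$ solve $\dot u=\exp(-u^{1/6})$, with $u(0)=u_0$ large. It is defined for all $t\ge0$ and tends to infinity. We prescribe
$$
a=1+u^{-1/4},\quad y=\frac{2+\sin u}{u^{2/3}},\quad\theta=\frac13-\eta\cos u .
$$
Here $\eta>0$ is so small that $k=\theta/(1-2\theta)$ satisfies $|k-1|\le\epsilon$. Thus the triangle flattens while it oscillates, and the gain of agent $3$ varies in step with the oscillation.

With primes denoting $d/du$, equation~\eqref{eq:z} becomes
\begin{equation}\label{eq:zu}
z'=-2\theta y'-(1+\theta)\exp(u^{1/6}-z).
\end{equation}
We solve it with $z(u_0)=3\eta u_0^{1/3}$. Note that
$$
-2\theta y'=-\tfrac23y'+\eta u^{-2/3}(1+\cos2u)+O(u^{-5/3}).
$$
The integral of this expression from $u_0$ to $u$ is $3\eta(u^{1/3}-u_0^{1/3})+O(u_0^{-2/3})$, uniformly in $u$. As long as $z\ge3\eta u^{1/3}-1$, the integral of the last term of~\eqref{eq:zu} has absolute value at most
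$$
2\int_{u_0}^\infty\exp\bigl(s^{1/6}-3\eta s^{1/3}+1\bigr)\,ds ,
$$
which tends to zero as $u_0\to\infty$. By continuity, for large $u_0$ the solution exists on $[u_0,\infty)$ and satisfies $|z-3\eta u^{1/3}|\le1$. In particular $z\ge3$ and $z\to\infty$.

By induction on the order, \eqref{eq:zu} shows that each derivative of $z$ of positive order is bounded. Hence $e^{-z}$ is negligible, as is $\dot u$. The functions $\omega(u)$ and $\nu(u)$ defined by~\eqref{eq:omega} and~\eqref{eq:nu} are therefore negligible.

Since $yy'=O(u^{-4/3})$, both $a'$ and $r'$ are asymptotic to $-\frac14u^{-5/4}$. For large $u_0$, the function $r$ decreases to $1$ from a value below $3/2$, and $2a$ decreases to $2$ from a value below $5/2$. By Lemma~\ref{lem:flat}, the rules $g(r(u))=\omega(u)$ and $g(2a(u))=\nu(u)$ define a smooth function on two disjoint closed subintervals of $(1/2,3)$. Extend it smoothly, with $g(d)=-d^{-2}$ for $d\le1/2$ and $g(d)=e^{-d}/d$ for $d\ge3$. This is an attraction/repulsion function, and the motion above is a trajectory with $d_{34}=z\to\infty$.
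\end{proof}

\begin{proof}[Proof of the second part of Theorem~\ref{thm:counter}]
Join each of the agents $1$ and $2$ to each of the agents $3$, $4$ and $5$, and join $3$ to $4$. Let $q(u)$ be $(1+1/u)$ times the configuration
\begin{gather*}
x_1=-x_2=u^{-3}(\cos u,\sin u),\qquad x_3=(2,0),\\
x_4=(0,2),\qquad x_5=(-\sin u,\cos u).
\end{gather*}
Each of the seven edge lengths $d_e(u)$ is moderate, has a positive limit $l_e$, and satisfies $d_e'=-l_eu^{-2}+O(u^{-3})$.

Let $J$ be the $7\times10$ Jacobian of $\ell$ at $q(u)$, as in Subsection~\ref{ssec:generic}. Take the columns of $x_5$, $x_1$, $x_2$ and the first coordinate of $x_3$. The resulting matrix is block triangular. Up to sign, the determinant of the block of $x_5$ is asymptotic to $2u^{-3}$, and those of the other three blocks tend to $4$, $4$ and $2$. By the Cauchy--Binet formula, $\det JJ^\top\ge u^{-6}$ for large $u$.

Hence $\zeta:=(JJ^\top)^{-1}Jq'$ is moderate, and $\ker J$ has dimension three, so it consists of the infinitesimal rigid motions. We can therefore write $q'=J^\top\zeta+\Xi q$, with $\Xi(u)$ a smooth curve in the Lie algebra of $SE(2)$. Let $\Theta(u)\in SE(2)$ solve $\Theta'=-\Theta\Xi$, and put $p:=\Theta q$. By equivariance, $p'=J(p)^\top\zeta$.

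Finally let $\dot u=e^{-u}$, with $u(0)$ large, and define
$$
g_e(d_e(u)):=-e^{-u}\zeta_e(u).
$$
By Lemma~\ref{lem:flat}, each $g_e$ extends to a $C^\infty$ attraction/repulsion function, and $p$ is then a trajectory of~\eqref{MODEL}. Along it,
$$
\|x_5-x_3\|=(1+1/u)\sqrt{5+4\sin u},
$$
which has no limit as $t\to\infty$.
\end{proof}

\end{document}
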